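# One More Redundant Inequality and the Volumetric Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The volumetric barrier is regarded as less sensitive to redundancy than the logarithmic barrier. We show that the opposite can hold for a system that is already heavily redundant. One more redundant inequality, written once, changes the slacks along the central path by a factor of at most 2. Along the volumetric path of a system with $N$ inequalities, the worst factor is $\Theta(N^{1/3})$ in every dimension $n\ge2$. On a suitable redundant Klee-Minty $n$-cube, $n\ge 3$, one such inequality turns a volumetric path that stays near three edges into one that passes near all $2^n$ vertices.

For a homogeneous system the path is a ray. After one redundant inequality is added, following the volumetric path with all slacks within a factor $K\ge4$, from above and below, takes $\Theta(\max\{1,(N/K^3)^{1/4}\})$ line segments in the worst case over all dimensions. One segment still suffices for the central path.

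## Introduction

The cubes of Klee and Minty [10] force the simplex method through exponentially many vertices. They have also become a source of hard examples for path-following interior point methods (IPMs). The path that an IPM follows is defined by a barrier function, and the usual barriers depend on the inequalities chosen to describe the feasible region. Redundant inequalities can therefore move the path; see [5] for their effect on the analytic center.

For $N$ inequalities in dimension $n$, the logarithmic barrier gives $O(\sqrt N)$ iterations per constant-factor reduction of the path parameter. Vaidya's volumetric barrier [14] gives $O(N^{1/4}\sqrt n)$; see [4, 15]. Deza, Nematollahi, Peyghami and Terlaky [6] used exponentially many redundant inequalities to bend the central path along the simplex path of the Klee-Minty cube, and the construction was tightened in [7, 12].

Nematollahi and Terlaky [13] did the same for the volumetric path in dimension two and anticipated a construction in every dimension. They describe the volumetric barrier as the less sensitive of the two. For example, $h$ copies of an endpoint inequality push the analytic center of the unit segment to distance about $1/h$ from the other end, and the volumetric center only to distance about $h^{-1/3}$. Mut and Terlaky [11] studied the volumetric path further.

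More recently, Allamigeon, Gaubert and Vandame [3], extending [1], proved an exponential iteration lower bound for all self-concordant barriers. Their bound comes from the shape of the feasible region over a very large range of objective values. It does not compare different descriptions of one region.

We determine how far the insensitivity observed in [13] extends. We start from any system, possibly redundant, and add $m$ redundant inequalities.

- Slacks on the central path change by a factor of at most $m+1$. For the volumetric path the worst factor is $\Theta(\min\{m,n\}N^{1/3})$, provided that $n\ge2$ and $N\ge4n+2m$ (Theorem 3.1).
- With $m=1$, the volumetric path of a suitable redundant Klee-Minty cube switches from three edges to the whole simplex path (Theorem 3.2).
- With $m=1$, the straight volumetric path of a homogeneous system can turn into one that needs $\Omega(N^{1/4})$ steps, in a two-sided neighborhood of constant width, for a constant-factor decrease of the objective. This example has dimension $O(\log N)$. We prove matching upper and lower bounds for every width $K\ge4$ (Theorem 3.3).

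Thus the factor $N^{1/4}$ in the iteration bound can be caused by a single inequality. The cube root of [13] reappears as the neighborhood width at which this effect ends.

## 1 Redundant Systems, Klee-Minty Cubes and Barriers

A *system* $S$ is a list of inequalities $s_i(x)=a_i^Tx+\beta_i\ge0$, counted with repetitions. We assume that the $a_i$ are nonzero and span $\mathbb R^n$, and that the feasible region has an interior. An added inequality is *redundant* if it holds on the whole region. The two barriers are

$$F(x)=-\sum_i\ln s_i,\qquad V(x)=\tfrac12\ln\det H(x),\qquad\text{where } H(x)=\sum_i\frac{a_ia_i^T}{s_i^2}.$$

For the objective $c^Tx$, the minimizers of $c^Tx/\mu+F$ and of $c^Tx/\mu+V$, $\mu>0$, form the *central path* and the *volumetric path*. If the region is bounded we include $\mu=\infty$, which gives the analytic and volumetric centers.

Write $\|v\|_*^2=v^TH^{-1}v$. The *leverage* and the *multiplier* of inequality $i$ are $\sigma_i=\|a_i\|_*^2/s_i^2$ and $y_i=\sigma_i/s_i$. We use the standard facts

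$$0<\sigma_i\le1,\qquad \sum_i\sigma_i=n,\qquad \sigma_i\ge\frac{(a_i^Tv)^2}{s_i^2\,v^THv}\quad(v\ne0),\tag{1}$$

$$H\succeq\operatorname{diag}(g),\ g\ge 0\quad\Longrightarrow\quad\|v\|_*^2\le\sum_{k:\,v_k\ne0}v_k^2/g_k.\tag{2}$$

Since $\nabla V=-\sum_iy_ia_i$, the volumetric path is given by $\sum_iy_ia_i=c/\mu$.

By the Cauchy-Binet formula, $V=\frac12\ln\sum_{|I|=n}\det(a_i:i\in I)^2\prod_{i\in I}s_i^{-2}$. As a function of independent variables $\ln s_i$, this is convex with partial derivatives $-\sigma_i$. It is therefore also convex in $s$. For interior points $x,x'$, put $t_i=s_i(x')/s_i(x)-1$ and $\omega(t)=t-\ln(1+t)$. Convexity in $\ln s$ gives

$$\Gamma(x',x):=V(x')-V(x)-\nabla V(x)^T(x'-x)\ \ge\ \sum_i\sigma_i(x)\,\omega(t_i)\ \ge 0.\tag{3}$$

**Comparing descriptions.** We measure displacement by

$$R(x,x')=\max_i\max\left\{\frac{s_i(x')}{s_i(x)},\frac{s_i(x)}{s_i(x')}\right\}.$$

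By Farkas' lemma, a redundant slack is a nonnegative combination of the facet slacks and the constant 1. Hence $R$ depends only on the feasible region.

Let $S^+$ be $S$ together with $m$ redundant inequalities. Fix a barrier $B\in\{F,V\}$. Points $x$ and $x^+$ on the paths of $S$ and $S^+$ *correspond* if they have the same $\mu$ or the same objective value. In either case

$$\big(\nabla B(x)-\nabla B^+(x^+)\big)^T(x^+-x)=0.\tag{4}$$

**Klee-Minty cubes.** Let $\tau_1=0$ and $0<\tau_k<\frac12$ for $k\ge2$. The cube is defined by

$$s_k=x_k-\tau_kx_{k-1}\ge0,\qquad \bar s_k=1-x_k-\tau_kx_{k-1}\ge0,\qquad k=1,\dots,n.$$

It lies in $[0,1]^n$. Its *simplex path* goes from $(0,\dots,0,1)$ to $0$. It runs through the $(n-1)$-dimensional simplex path backwards on $\bar s_n=0$, and then forwards on $s_n=0$.

Take tolerances $0<\delta_k<\frac12-\tau_k$, so that $s_k+\bar s_k>2\delta_k$ on the cube. Define the following subsets of the cube:

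$$U_k=\{\bar s_k<\delta_k,\ s_j<\delta_j\text{ for }j<k\},\qquad L_k=\{s_j<\delta_j\text{ for }j\le k\},$$

$$P_\delta=\{x:\ \text{for all }k<n,\ \ s_{k+1},\bar s_{k+1}\ge\delta_{k+1}\Rightarrow x\in U_k\}.$$

The set $P_\delta$ is the neighborhood of the simplex path used in [13]. A point is *$\delta$-near* a vertex if each slack that vanishes at the vertex is at most its tolerance.

## 2 Comparison of the Barriers

The first two observations below limit the effect of $m$ redundant inequalities. The last two describe the parts from which our examples are built.

**1. Corresponding points of the central paths satisfy $R(x,x^+)\le m+1$.** The argument is of a standard kind. With $t_i=s_i(x^+)/s_i(x)-1$, equation (4) becomes

$$\sum_{i\in S}\frac{t_i^2}{1+t_i}=\sum_{j\text{ added}}\frac{t_j}{1+t_j}.$$

Let $t=\max\{0,\max_{i\in S}t_i\}$. Redundancy gives $t_j\le t$, so $t^2\le mt$ and $t\le m$. The right side is then at most $m^2/(m+1)$. Thus each $r=1+t_i$, $i\in S$, satisfies $r+1/r\le(m+1)+1/(m+1)$, which is the claim. Equality holds, at equal $\mu$, for $\min\{x:x\ge0\}$ with $m$ further copies of $x\ge0$.

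**2. The value of the volumetric barrier changes little.** The ellipsoid $\{x+v:v^THv\le1\}$ is feasible, so every redundant inequality satisfies

$$\|a\|_*\le a^Tx+\beta.\tag{5}$$

Hence $\operatorname{tr}H^{-1}(H^+-H)\le m$. This gives $H\preceq H^+\preceq(m+1)H$ and $0\le V^+-V\le m/2$. For corresponding points of the volumetric paths, (4) yields

$$\Gamma(x^+,x)+\Gamma^+(x,x^+)=(V^+-V)(x)-(V^+-V)(x^+)\le m/2.\tag{6}$$

**3. Repetition flattens the volumetric barrier.** Call a repeated redundant inequality a *wall*. Suppose that the walls have the form $\text{const}\pm x_k\ge0$, and let $g_k(x_k)$ be the sum of $s_i^{-2}$ over all copies of the walls on $x_k$. Then $H\succeq\operatorname{diag}(g)$. With $e_k$ the $k$th unit vector, the walls on $x_k$ have total leverage $\rho_k=g_k\|e_k\|_*^2\le1$. Their contribution to $\sum_iy_ia_i$ is

$$-\rho_k\,\frac{g_k'}{2g_k}\,e_k.\tag{7}$$

Multiplying their numbers by a common factor leaves $g_k'/g_k$ unchanged, as observed for the orthant in [13]. By (2), however, it reduces the bound on $y_is_i^3=\|a_i\|_*^2$ for the facets. Many copies of distant walls therefore weaken the repulsion of the facets while exerting almost no force themselves.

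**4. One inequality can exert a constant force, however many walls there are.** Suppose that a variable $u$ occurs in exactly three inequalities, with slacks $u$, $p-u$ and $u+r$, where $p$ and $r$ are affine in the other variables. Call their multipliers $y',y'',y^+$. At a point where $\partial V/\partial u=0$, $|p-1|\le0.01$ and $r\ge0$, we have

$$\tfrac12\le y''\le8,\qquad\text{and}\qquad y^+\ge\tfrac1{2000}\ \text{ if } r\le2.\tag{8}$$

Indeed, $y''=y'+y^+$. By (1), with $v$ the direction of $u$, the inequality with the smallest of the three slacks has leverage at least $1/3$.

- If $u\le p/2$, then $\frac1{3u}\le y'\le y''\le\frac1{p-u}$.
- If $u\ge p/2$, then $\frac1{3(p-u)}\le y''=y'+y^+\le\frac2u$.

So $p/4\le u\le6p/7$ and $\frac2{3p}\le y''\le\frac7p$. Also $u^{-2}+(p-u)^{-2}\le53$. If $r\le 2$, then $s=u+r\le3$, and (1) gives $y^+\ge1/(s(1+53s^2))\ge1/2000$.

## 3 Goal and Results

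Our goal is to find the largest effect that a few added inequalities can have on the position of the volumetric path, on its shape, and on the number of steps needed to follow it. Throughout, $N$ counts the inequalities of $S^+$.

**Theorem 3.1.** *Corresponding points of the volumetric paths of $S$ and $S^+$ satisfy*
$$R(x,x^+)\le1+4\min\{m,n\}N^{1/3}.$$
*For all $n\ge2$, $m\ge1$ and $N\ge4n+2m$, there are descriptions $S$ and $S^+$ of $[0,1]^n$ whose volumetric centers satisfy*
$$R(x,x^+)\ge\min\{m,n\}N^{1/3}/32000.$$

In this range of parameters, the volumetric barrier has the better worst case only when $m$ is at least of order $nN^{1/3}$.

Next take the Klee-Minty cube with $n\ge3$, objective $x_n$, $\tau_k=\tau$ for $k\ge2$, and $\delta_k=\delta<\frac12-\tau$. Put

$$\lambda=\frac{(\tau/2)^{n-1}}{100},\quad w_k=\lambda\Big(\frac2\tau\Big)^{k-1},\quad h_n=\Big\lceil\frac{10^5}{\delta^3}\Big\rceil,\quad D=\Big\lceil\sqrt{2000h_n/\lambda}\Big\rceil,\quad h=\Big\lceil\frac{4D^4}{\delta^3}\Big\rceil.$$

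Let $S$ consist of the $2n$ facet inequalities and the walls

$$\begin{array}{ll}1+x_n\ge0&\text{repeated }h_n\text{ times},\\ 10/\tau+x_{n-1}\ge0&\text{repeated }h\text{ times},\\ D\pm(1+x_k)\ge0&\text{each repeated }h\text{ times},\quad k=1,\dots,n-2.\end{array}$$

The distances in the first two rows are those of the planar example in [13]. Let $S^+$ contain, in addition, one copy of

$$1+x_n+\sum_{k\le n-2}w_kx_k\ge0.\tag{9}$$

Then $N=O(n\delta^{-9}(2/\tau)^{2n})$.

**Theorem 3.2.** *The volumetric centers of $S$ and $S^+$ both lie in $U_n$. Moreover:*

- *Every point on the volumetric path of $S$ satisfies $s_1,\dots,s_{n-2}<\delta$ and $\min\{\bar s_n,\bar s_{n-1},s_n\}<\delta$. That is, the path stays near three edges.*
- *The volumetric path of $S^+$ lies in $P_\delta$ and passes $\delta$-near all $2^n$ vertices in the order of the simplex path.*

In particular, the bending anticipated in [13] is possible in every dimension, although our walls differ from the family proposed there. By item 1, the same change in a central path requires more than $1/\delta-2$ added inequalities.

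Finally, call a problem *conic* if all $\beta_i=0$ and $c^Tx>0$ for every feasible $x\ne0$. Both of its paths are rays, by homogeneity. After a redundant inequality is added, each path still has exactly one point at each positive objective value (see Section 4.4).

A polygonal curve in the interior *$K$-follows* the path if each of its points $x$ satisfies $R(x,\hat x)\le K$, where $\hat x$ is the path point with $c^T\hat x=c^Tx$. Counting the segments of such a curve is a two-sided version of the complexity measure in [1, 2].

Let $T_B(N,K)$ be the worst-case number of segments needed to $K$-follow the path of the barrier $B$ between two positive objective values. The worst case is over all such pairs of values and all conic problems, in any dimension, with one redundant inequality added and at most $N$ inequalities in total.

**Theorem 3.3.** *For $N\ge2$ and $K\ge4$ we have $T_F(N,K)=1$, whereas*
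$$10^{-6}\max\Big\{1,\Big(\frac N{K^3}\Big)^{1/4}\Big\}\ \le\ T_V(N,K)\ \le\ 81\max\Big\{1,\Big(\frac N{K^3}\Big)^{1/4}\Big\}.$$
*The lower bound holds in dimension $O(\log N)$, between the objective values $1$ and $10^{-6}$.*

**Generalization.** The bound $\Omega(N^{1/4})$ also holds for polygonal trajectories that stay in the Dikin ellipsoids of radius $1/2$ along the path, for any self-concordant multiple of $V$ (Remark 4.4). The proof uses the upper bound on the slacks, so we make no claim for the one-sided wide neighborhoods of [2]. We leave open the correct exponent in fixed dimension. The constants have not been optimized.

## 4 Proofs

### 4.1 Three lemmas

The first lemma rests on the last inequality of (1), which also underlies the classical analysis of the volumetric barrier [14, 15].

**Lemma 4.1.** *Suppose that a system has at most $N$ inequalities and that $\Gamma(x',x)\le\gamma$.*

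*(a) We have $\max_it_i\le\max\{1,\ 8\gamma,\ (32N\gamma^2)^{1/3},\ (128N\gamma^3)^{1/3}\}$.*

*(b) If $\gamma\le\frac12$, then $H(x')\succeq H(x)/50$.*

*Proof.* Assume $x'\neq x$. Taking $v=x'-x$ in (1) gives

$$\sigma_i(x)\ge t_i^2\Big/\sum_jt_j^2.\tag{10}$$

By (3), $\sum_it_i^2(\omega(t_i)-\gamma)\le0$. Since $\omega(t)\ge\frac14\min\{t^2,|t|\}$, every negative term of this sum is at least $-\max\{4\gamma^2,16\gamma^3\}$. A term with $t_i\ge\max\{1,8\gamma\}$ is at least $t_i^3/8$. This proves (a).

For (b), note that $\omega(t)\ge1$ for $t\ge4$. By (3), the inequalities with $t_i\ge4$ have total leverage at most $\frac12$, so their part of $H(x)$ is at most $H(x)/2$. Each remaining term shrinks by a factor of at most 25 in passing to $x'$. ∎

The next two lemmas adapt the method of [6, 7, 12] to general forces. Put $\pi_1=1$ and $\pi_k=\tau_2\cdots\tau_k$. Note that $\sum_k\pi_k\le2$.

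**Lemma 4.2.** *Let $x$ lie in the cube. Suppose that $y_k,\bar y_k\ge0$ and $f_k\in\mathbb R$ satisfy*
$$y_k-\bar y_k+f_k=\tau_{k+1}(y_{k+1}+\bar y_{k+1}),\qquad k=1,\dots,n,\tag{11}$$
*with right side $0$ for $k=n$. Let $0<\eta_1\le\dots\le\eta_n$ be such that $s_k\ge\delta_k$ implies $\pi_ky_k\le\eta_k$, and $\bar s_k\ge\delta_k$ implies $\pi_k\bar y_k\le\eta_k$. Put*
$$M_k=\pi_k|f_k|-\sum_{j<k}\pi_j|f_j|.$$

*(a) If $k<n$, $f_k>0$, $M_k>3\eta_{k+1}$ and $s_{k+1},\bar s_{k+1}\ge\delta_{k+1}$, then $x\in U_k$.*

*(b) If $M_n>\eta_n$, then $x\in U_n$ when $f_n>0$, and $x\in L_n$ when $f_n<0$.*

*Proof.* Let $Z_k=\pi_k(y_k+\bar y_k)$. By (11), $Z_j\ge\pi_jy_j\ge Z_{j+1}-\pi_j|f_j|$ for $j<n$. Hence

$$\pi_jy_j\ge Z_k-\sum_{i<k}\pi_i|f_i|\qquad(j<k).$$

In (a) we have $Z_{k+1}\le2\eta_{k+1}$, so $Z_k\ge\pi_k\bar y_k\ge\pi_kf_k-2\eta_{k+1}$. Thus $\pi_k\bar y_k$ and all $\pi_jy_j$ with $j<k$ are at least $M_k-2\eta_{k+1}>\eta_{k+1}$. The associated slacks must be below their tolerances. Part (b) follows in the same way from $\bar y_n\ge f_n$ and $y_n\ge-f_n$. ∎

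**Lemma 4.3.** *A continuous curve in $P_\delta$ from $U_n$ to $L_n$ passes $\delta$-near all vertices in the order of the simplex path. If it is polygonal, it has at least $2^{n-1}$ segments.*

*Proof.* We use induction on $n$, the case $n=1$ being clear. Consider the first time at which $\bar s_n=\delta_n$ and the last time at which $s_n=\delta_n$. Since $s_n+\bar s_n>2\delta_n$, they occur in this order, and at both times $s_n,\bar s_n\ge\delta_n$. So at both times the curve is in $U_{n-1}$.

Before the first time, the curve goes from $L_{n-1}$ to $U_{n-1}$ with $\bar s_n\le\delta_n$. After the second, it goes from $U_{n-1}$ to $L_{n-1}$ with $s_n\le\delta_n$. Apply the induction hypothesis to the first $n-1$ coordinates of these two pieces, reversing the first piece.

It follows that $x_1$ passes at least $2^{n-1}$ times between $x_1\le\delta_1$ and $x_1\ge1-\delta_1$, in alternating directions. On each segment $x_1$ is monotone, which gives the count. ∎

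### 4.2 Proof of Theorem 3.1

*Upper bound.* By (6), Lemma 4.1(a) applies with $\gamma=m/2$ in both directions. Thus $R\le1+4mN^{1/3}$.

For the bound in terms of $n$, put $t_i=s_i(x^+)/s_i(x)-1$. By (4),

$$\sum_{i\in S}\sigma_i(x)t_i=\sum_{i\in S^+}\sigma_i^+(x^+)\frac{t_i}{1+t_i}\le n.$$

Hence $\sum_{i\in S}\sigma_i(x)(1+t_i)\le2n$, and (10) gives $\sum_{i\in S}t_i^2(1+t_i-2n)\le0$. Each term is at least $-8n^3$, and a term with $t_i\ge4n$ is at least $t_i^3/2$. So $t_i\le4nN^{1/3}$. The same argument applies with the two systems exchanged.

*Lower bound.* Put $\ell=\min\{m,n-1\}$, $d=4000/\ell$ and $h=N-2n-m\ge N/2$. Let $S$ consist of the facets of $[0,1]^n$ and $h$ copies of $x_n+d\ge0$. Its barrier is separable, and the part depending on $x_n$ is

$$\tfrac12\ln\big(x_n^{-2}+(1-x_n)^{-2}+h(x_n+d)^{-2}\big).$$

This decreases on $(0,\frac12]$, so the center of $S$ has $x_n\ge\frac12$.

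Form $S^+$ by adding $x_j+1-x_n\ge0$ for $j=1,\dots,\ell$, and $m-\ell$ further copies of the wall. Consider the center of $S^+$. By (8), with $u=x_j$, $p=1$ and $r=1-x_n$, the $\ell$ new multipliers sum to at least $\ell/2000=2/d$. By (7), the wall contributes at most $1/d$ to the $n$th component of $\sum_iy_ia_i=0$. The multiplier $y$ of $x_n\ge0$ is therefore at least $1/d$.

Since $yx_n\le1$, we get $x_n\le d$. Then (2) gives

$$x_n^3=\frac{\|e_n\|_*^2}{y}\le\frac{d(x_n+d)^2}{h}\le\frac{8d^3}N.$$

Thus $R\ge N^{1/3}/(4d)=\ell N^{1/3}/16000$, and $\ell\ge\frac12\min\{m,n\}$. ∎

### 4.3 Proof of Theorem 3.2

Fix a point on the volumetric path of either system. Let $y_k,\bar y_k$ be the facet multipliers. Let $y^+\in[0,1]$ be the multiplier of (9), with $y^+=0$ for $S$. Here $\pi_k=\tau^{k-1}$ and $\pi_kw_k=\lambda2^{k-1}$.

*Step 1: the facets are weak.* Put $\varepsilon=\delta^3/(4D^2)$. The parameters satisfy

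$$h_n\ge8\cdot10^5,\qquad D\ge11/\tau,\qquad 14/D^2\le\lambda,\qquad \varepsilon\le(10^5h_n4^n)^{-1}.$$

In the notation of item 3, $g_k\ge h/D^2\ge1/\varepsilon$ for $k<n$, and $h_n/4\le g_n\le h_n$. By (2), the facets of index $k<n$ have $\|a\|_*^2\le2\varepsilon$. The two facets of index $n$ and inequality (9) have $\|a\|_*^2\le5/h_n$.

A facet with slack at least $\delta$ therefore has multiplier at most $1/(2D^2)$ if $k<n$, and at most $1/100$ if $k=n$. In Lemma 4.2 we may take $\eta_k=1/(2D^2)$ for $k<n$, and $\eta_n=\pi_n/100$.

*Step 2: the forces.* By (7), the path equations are (11) with

$$f_n=\frac{\rho_n}{1+x_n}+y^+-\frac1\mu,\qquad f_{n-1}=\frac{\tau\rho_{n-1}}{10+\tau x_{n-1}},\qquad f_k=w_ky^+-\rho_k\kappa_k\quad(k\le n-2).$$

Here, with $v=1+x_k\in[1,2]$,

$$\kappa_k=\frac v{D^2+v^2}+\frac{2v}{D^2-v^2}\in\Big[\frac2{D^2},\frac7{D^2}\Big].$$

Consequently

$$\sum_{k\le n-2}\pi_k|f_k|\le\lambda(2^{n-2}-1)+\frac{14}{D^2}\le\frac{\pi_n}{200},\qquad 0<\pi_{n-1}f_{n-1}\le\frac{\pi_n}{10}.\tag{12}$$

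If $1/\mu>3$, then $f_n<-1$ and $M_n>\eta_n$. So $x\in L_n\subset P_\delta$, and $x$ satisfies the conditions claimed for either path. From now on assume $1/\mu\le3$.

*Step 3: the walls hold most of the leverage.* Now $|f_k|\le3$ for all $k$. One of $s_k,\bar s_k$ is at least $\delta$, so $\min\{y_k,\bar y_k\}\le0.01$. By (11),

$$y_k+\bar y_k\le\tfrac12(y_{k+1}+\bar y_{k+1})+3.02,$$

where the first term is absent for $k=n$. By downward induction, all facet multipliers are at most 7.

Since $\sigma^3=y^2\|a\|_*^2$, each facet of index $n$ has leverage at most $(245/h_n)^{1/3}\le0.1$. Each other facet has leverage at most $(98\varepsilon)^{1/3}\le1/(10n)$. Inequality (9) has leverage at most $5/h_n\le0.1$. These bounds sum to at most $\frac12$. As the total leverage is $n$ and every $\rho_k\le1$, we get $\rho_k\ge\frac12$ for all $k$.

By (12), $M_{n-1}\ge\pi_n(\frac1{21}-\frac1{200})>3\eta_n$. So $s_n,\bar s_n\ge\delta$ implies $x\in U_{n-1}$. At $\mu=\infty$ we have $f_n\ge\frac14$ and $M_n>\eta_n$, so both centers lie in $U_n$.

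*Step 4: without inequality (9).* For $k\le n-2$, equation (11) gives $y_k\ge-f_k=\rho_k\kappa_k\ge1/D^2$. By Step 1, $s_k<\delta$. Together with Step 3, this proves the claim for $S$.

*Step 5: with inequality (9).* We have $\|e_n\|_*^2=\rho_n/g_n\ge1/(2h_n)$. The normal $a$ of (9) therefore satisfies

$$\|a\|_*\ge(2h_n)^{-1/2}-\sqrt\varepsilon\ge(4h_n)^{-1/2}.$$

Its slack is at most 3, so $y^+\ge1/(108h_n)$ and $\lambda y^+\ge18/D^2$. For $k\le n-2$ it follows that $f_k>0$ and

$$M_k\ge\lambda y^+\Big(2^{k-1}-\sum_{j<k}2^{j-1}\Big)-\frac{14}{D^2}\ge\frac4{D^2}>3\eta_{k+1}.$$

By Lemma 4.2(a) and Step 3, $x\in P_\delta$. As $1/\mu$ runs from 0 to 4, the path goes continuously from $U_n$ to $L_n$. Lemma 4.3 completes the proof. ∎

### 4.4 Proof of Theorem 3.3

Let $a^Tx+\beta\ge0$ be the added inequality. Redundancy means that $\beta\ge0$ and that $a^Tx\ge0$ on the cone. If $\beta=0$, the paths remain rays, so we may assume $\beta=1$.

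Either barrier has a unique minimizer on the bounded level set $c^Tx=1/b$, for $b>0$. Its gradient there is a multiple of $c$ and has negative inner product with $x$. The minimizer is therefore the unique path point on that level (cf. [11]). Write it as $\xi(b)/b$. By scaling, $\xi(b)$ minimizes, on the slice $c^T\xi=1$, the barrier of the system $S_b$ obtained from $S$ by adding $a^T\xi+b\ge0$.

**Upper bounds.** Suppose that $R(\xi(b),\xi(b'))\le K$ for all $b,b'$ in an interval $I$. Then the chord between any two path points with parameters in $I$ $K$-follows the path. Indeed, a point of the chord has the form $\xi/b$, where $b\in I$ and $\xi$ is a convex combination of the two normalized endpoints.

For the logarithmic barrier, item 1 places every $\xi(b)$ within a factor 2 of the point where the original ray meets the slice. We may thus take $I=(0,\infty)$, which gives $T_F(N,K)=1$.

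The volumetric barrier of $S_b$ is

$$W(\xi,b)=V(\xi)+\psi(\xi,b),\qquad \psi=\tfrac12\ln(1+q^2/s^2),$$

where $q=q(\xi)=(a^TH(\xi)^{-1}a)^{1/2}$ and $s=a^T\xi+b$. By Section 1, $W$ is jointly convex. By (5), $s\ge q+b$, so

$$0\le\psi\le\frac{q^2}{2(q+b)^2},\qquad \partial_b^2\psi=\frac{q^2(3s^2+q^2)}{s^2(s^2+q^2)^2}\le\frac{3q^2}{(q+b)^4}.$$

Let $\xi_0$ minimize $V$ on the slice, and put $q_0=q(\xi_0)$. For any $b'$, the points $\xi_0$ and $\xi(b')$ correspond. By (6), Lemma 4.1(b) and $H\preceq H^+\preceq2H$,

$$H(\xi_0)/50\preceq H(\xi(b'))\preceq100H(\xi_0).$$

So $q(\xi(b'))$ is within a factor 10 of $q_0$. Changing $q$ by a factor of at most 10 changes $q/(q+b)$ and $q/(q+b)^2$ by factors of at most 10. With $\theta(b)=q_0/(q_0+b)\in(0,1)$, we obtain for all $b,b'>0$

$$\psi(\xi(b'),b)\le50\,\theta(b)^2,\qquad \partial_b^2\psi(\xi(b'),b)\le300\,\theta(b)^4/q_0^2.\tag{13}$$

Put $J=\lceil80\max\{1,(N/K^3)^{1/4}\}\rceil$. Cover $(0,\infty)$ by the intervals

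$$I_j=\{b>0:\ j/J\le\theta(b)\le(j+1)/J\},\qquad j=0,\dots,J-1.$$

Take $b,b'\in I_j$, and write $\xi=\xi(b)$ and $\xi'=\xi(b')$. For the system $S_b$, the quantity in (3) is $\Gamma(\xi',\xi)=W(\xi',b)-W(\xi,b)$. We claim that it is at most $\gamma:=600/J^2$.

If $j=0$, use $W(\xi',b')\le W(\xi,b')$ and (13) to get

$$\Gamma(\xi',\xi)\le\psi(\xi,b')+\psi(\xi',b)\le100/J^2.$$

If $j\ge1$, joint convexity and the optimality of $\xi'$ on the slice give

$$W(\xi,b)\ge W(\xi',b')+(b-b')\,\partial_bW(\xi',b').$$

Also $|b-b'|\le q_0J/(j(j+1))$. Taylor's formula and (13) now yield

$$\Gamma(\xi',\xi)\le\frac12\cdot\frac{q_0^2J^2}{j^2(j+1)^2}\cdot\frac{300(j+1)^4}{q_0^2J^4}\le\frac{600}{J^2}.$$

By the choice of $J$, we have $\gamma\le\frac18$ and $128N\gamma^3\le32N\gamma^2\le(3K/4)^3$. Lemma 4.1(a) bounds every slack ratio by $1+3K/4\le K$. Exchanging $b$ and $b'$ gives $R(\xi,\xi')\le K$. Thus $J$ chords suffice, which proves the upper bound.

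**Lower bound.** For $n\ge1$, put $\tau_k=\frac12(1-k^{-2})$, so that $\pi_k=2^{-k}(1+1/k)$. Choose new parameters

$$D=4000\cdot2^n,\qquad\lambda=\frac{400}{D^2}=\frac{4^{-n}}{40000},\qquad w_k=\frac{\lambda2^{k-1}}{\pi_k},\qquad h_k=\Big\lceil\frac{10^6K^3D^4}{k^2}\Big\rceil,\qquad\delta_k=\frac1{4Kk^2}.$$

In the $n+2$ variables $(z,x,u)$, let $p=z+\sum_{k<n}w_kx_k-2w_nx_n$, and consider

$$\begin{array}{lll}\min&z\\ \text{subject to}&\tau_kx_{k-1}\le x_k\le z-\tau_kx_{k-1},&k=1,\dots,n,\\ &Dz\pm x_k\ge0,&\text{each repeated }h_k\text{ times},\ k=1,\dots,n,\\ &0\le u\le p.\end{array}$$

This problem is conic. Add one copy of the redundant inequality

$$1+x_n+u\ge0.$$

The total number of inequalities is $2\sum_kh_k+2n+3\le10^{21}K^316^n$.

Fix $b>0$, and work with $S_b$ at $\xi=\xi(b)=(1,x,u)$. Then $x$ lies in the Klee-Minty cube, and $|p-1|\le2\sum_kw_k<0.01$. So (8) applies with $r=x_n+b$. Put

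$$\nu=\lambda y''\in[200/D^2,\ 8\lambda].$$

*Step 1: the facets are weak.* Let $e_0$ be the direction of $z$, let $h=\sum_kh_k$, and let $G=H^{-1}$, where $H$ now refers to $S_b$. Since $(D\pm x_k)^2\le2D^2$, the walls give

$$H\succeq\operatorname{diag}(h,\ h_1/D^2,\dots,h_n/D^2,\ 0).$$

By (2), $G_{00}\le1/h$ and $G_{kk}\le D^2/h_k$. As the $h_k$ are nonincreasing, both cube facets of index $k$ have $\|a\|_*^2\le2D^2/h_k$. If such a facet has slack at least $\delta_k$, its multiplier $y$ satisfies

$$\pi_ky\le\frac{2^{1-k}\cdot2D^2}{h_k\delta_k^3}\le\frac{256\,k^82^{-k}}{10^6D^2}\le\frac{27}{D^2}\le\frac\nu5.$$

Here we used $k^82^{-k}\le105000$ for positive integers $k$. So we may take $\eta_k=\nu/5$ for all $k$.

*Step 2: the walls exert almost no force.* We first bound $G_{0k}$. From $H\xi=\sum_ia_i(a_i^T\xi)/s_i^2$ we obtain $H\xi=\alpha e_0+v$, where

$$\alpha=\sum_k\frac{2h_kD^2}{D^2-x_k^2}\ge2h,\qquad v=-\sum_k\frac{2h_kx_k}{D^2-x_k^2}\,e_k+\sum_{i\text{ not a wall}}\frac{a_i^T\xi}{s_i}\cdot\frac{a_i}{s_i}.$$

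By (2), the first sum in $v$ has $\|\cdot\|_*$-norm at most $3\sqrt h/D$. The second has $2n+3\le\sqrt h/D$ terms, each of norm at most 1, because $0\le a_i^T\xi\le s_i$ and $\sigma_i\le1$. Thus $\|v\|_*\le4\sqrt h/D$.

The $x_k$-component of $\xi=\alpha Ge_0+Gv$ now gives

$$\alpha|G_{0k}|\le1+\|e_k\|_*\|v\|_*\le5\sqrt{h/h_k}.$$

Hence $h_k|G_{0k}|\le5/2$. The contribution of the walls to the $x_k$-component of $\sum_iy_ia_i$ is

$$\zeta_k=h_k\left[\frac{D^2G_{00}+G_{kk}+2DG_{0k}}{(D+x_k)^3}-\frac{D^2G_{00}+G_{kk}-2DG_{0k}}{(D-x_k)^3}\right].$$

Therefore

$$|\zeta_k|\le\frac{12D^2}{(D-1)^4}+\frac{10D}{(D-1)^3}\le\frac{25}{D^2},\qquad\sum_k\pi_k|\zeta_k|\le\frac{50}{D^2}\le\frac\nu4.$$

*Step 3: the added inequality drives $x$ through the cube.* Stationarity in $x$ is (11), with

$$\pi_kf_k=\nu2^{k-1}+\pi_k\zeta_k\quad(k<n),\qquad\pi_nf_n=\pi_ny^+-\nu2^n+\pi_n\zeta_n.$$

For $k<n$ we have $f_k>0$ and $M_k\ge3\nu/4>3\eta_{k+1}$. By Lemma 4.2(a), $x\in P_\delta$ for every $b$. Lemma 4.2(b) locates the two ends.

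- If $b\le1$, then (8) gives $\pi_ny^+\ge2^{-n}/2000\ge3\nu2^{n-1}$. So $f_n>0$ and $M_n\ge3\nu/4$, and $x\in U_n$.
- If $b\ge10^6$, then $\pi_ny^+\le2^{1-n}/b\le\nu2^{n-1}$. So $f_n<0$ and $M_n\ge3\nu/4$, and $x\in L_n$.

*Step 4: counting segments.* Take a polygonal curve that $K$-follows the path from $z=1$ to $z=10^{-6}$. Apply the map $(z,x,u)\mapsto x/z$, which takes segments to segments. Each cube slack of an image point is at most $K$ times its value at the associated $\xi(b)$.

The image therefore runs in $P_{K\delta}$ from $U_n$ to $L_n$, where these sets are now taken with the tolerances $K\delta_k=1/(4k^2)<\frac12-\tau_k$. By Lemma 4.3, it has at least $2^{n-1}$ segments.

Choose the largest $n\ge1$ with $10^{21}K^316^n\le N$. Then $2^{n-1}\ge10^{-6}(N/K^3)^{1/4}$. If there is no such $n$, the claimed lower bound is less than 1 and holds trivially. ∎

**Remark 4.4.** Suppose only that each point of a polygonal curve satisfies $R\le2$ with respect to *some* path point. This holds in a Dikin ellipsoid of radius $1/2$ centered on the path, because the concentric unit ellipsoid is feasible. The values of $z$ at the two points then differ by a factor of at most 2, and the normalized slacks by a factor of at most 4. Step 4 thus applies to the example with $K=4$, and shows that going from $z=2$ to $z=10^{-6}/2$ takes $\Omega(N^{1/4})$ segments.
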